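\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}\par\medskip}
\def\bA{\mathbf{A}}
\def\bc{\mathbf{c}}
\def\bu{\mathbf{u}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\Mu{\boldsymbol{\mu}}
\def\Nu{\boldsymbol{\nu}}
\def\HH{\mathbb{H}}

\begin{document}

\title{A Short Proof of Local Delay Stability for a Family of Multi-path Dual Congestion Control Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-path congestion controller must remain stable although each route returns its feedback with a different delay. Liu et al.\ (arXiv:1104.3636) gave decentralized gain conditions for the local stability of a family of dual algorithms. Their argument factorizes a matrix transfer function and applies the generalized Nyquist criterion.

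We prove their theorem, with the same constants, by studying one scalar function. The Cauchy--Schwarz inequality, a trigonometric inequality and the open mapping theorem show that no unstable mode exists. As in the original setting, the utilities satisfy a concavity assumption, the bottleneck rows of the routing matrix are independent, and no link is almost saturated. The whole state must start near equilibrium; an example shows that closeness of the link prices alone is not enough.
\end{abstract}

\section{Introduction}

In dual congestion control, each link adjusts a price according to its load, and each source chooses its rates from the prices that reach it. Both signals arrive late, so large gains cause oscillation. One therefore wants limits on the gains that each link and source can check locally and that work in every topology.

Liu et al.\ \cite{Liu} found such limits for a family of multi-path algorithms, derived from a model that interpolates between those of Kelly et al.\ \cite{KMT} and Voice \cite{Voice}. Their main result, \cite[Theorem~3]{Liu}, says that three gain conditions make a nondegenerate equilibrium locally stable for arbitrary propagation delays.

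The difficulty is that forward and return delays differ. The linearized system has a useful Hermitian structure on the imaginary axis, but loses it in the right half-plane, which is where roots must be excluded. The usual remedy is to follow all the eigenvalues of a matrix along the axis and count encirclements.

We instead take the amplitudes of one hypothetical unstable mode and \emph{hold them fixed while the frequency varies}. Adding up the linearized equations then gives a scalar entire function that vanishes at the unstable frequency. By the open mapping theorem, this function takes a real value $\le0$ somewhere on the imaginary axis. The gain conditions forbid that.

This paper makes two contributions.

1) It gives a short proof of \cite[Theorem~3]{Liu} under the concavity, rank and nondegeneracy assumptions of that paper. The proof needs no return ratio, matrix factorization, spectral radius or winding number. It also avoids an incorrect estimate in the original argument.

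2) It shows that the neighborhood in the theorem must constrain the whole initial state. The wording in \cite{Liu} constrains only the link prices, and that literal statement is false.

Section~\ref{related} compares the proof with earlier ones. Section~\ref{model} recalls the model, and Section~\ref{delay} states the algorithms and the theorem. Section~\ref{concl} concludes. The Appendix contains the stability proof.

\section{Related Work}\label{related}

For single-path networks, Johari and Tan \cite{JT} obtained a decentralized stability condition for equal round-trip times and conjectured its extension to unequal ones. Massouli\'e \cite{Mas} proved a version with a smaller constant. Vinnicombe \cite{Vin} reached the constant $\pi/2$ by confining the eigenvalues of the return ratio to a multiple of the convex hull of the curve $e^{-it}/(it)$, $t>0$, and applying the generalized Nyquist criterion \cite{DW}. Paganini et al.\ \cite{PDL} and Kelly \cite{Kelly} treated dual algorithms. Eigenvalue inclusions of this kind remain in use, for example in load balancing \cite{BMW}.

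For multi-path networks, the method was developed by Kelly and Voice \cite{KV} and by Voice \cite{Voice}, whose model is the case $\gamma=1$ below. The proof in \cite{Liu} follows this line; Table~\ref{tab} compares it with ours. Our comparison is with the arXiv text, and we have not examined the proof in the journal version \cite{LiuJ}. Feng et al.\ \cite{Feng} use Lyapunov--Krasovskii functionals for the different question of global stability under delay.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{1.5cm}|p{3.1cm}|p{2.7cm}|}
\hline
Task & Proof in \cite{Liu} & This proof\\ \hline
Use the symmetry & Nine-block return ratio, decomposed with five auxiliary matrices & Add three families of scalar equations\\ \hline
Use the gains & Spectral radius, diagonal similarity, row sums & Cauchy--Schwarz\\ \hline
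Exclude unstable roots & Generalized Nyquist criterion, with poles on the axis & Open mapping theorem for one entire function\\ \hline
\end{tabular}
\end{table}

One step of \cite{Liu} needs repair. It uses $\operatorname{Re}(e^{-it}/(it))\ge-2/\pi$ for all $t$. The left side equals $-\sin t/t$, so this fails for $0<|t|<\pi/2$. We use inequality \eqref{trig} below, which is the supporting line of Vinnicombe's convex hull at $-2/\pi$.

Several other ingredients are also inherited. Lemma~\ref{equil} reproves equilibrium relations from \cite{Liu}, and our Cauchy--Schwarz step is the scalar counterpart of the row-sum bound there. Pairing an eigenvalue equation with its own eigenvector is the classical numerical range argument; see \cite{Markus} for matrix functions. In \cite{Liu} this is done with a new eigenvector at each frequency. The simplification here comes from using one vector at all frequencies. An elementary scalar form of the Nyquist test, Lemma~\ref{open}, is then enough.

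\section{The Multi-path Utility Maximization Model}\label{model}

This section recalls the setting of \cite{Liu}.

\subsection{Network Model}

There are finitely many sources $s$, routes $r$ and links $j$. Each route belongs to one source, written $r\in s$. In a formula about a route, $s$ always denotes its source. We write $j\in r$ if $r$ uses $j$. The link--route incidence matrix is $\bA$, and the capacities are $\bc=(c_j)$.

Along $r$, the delay from the source to $j$ is $T_{rj}\ge0$ and the return delay is $T_{jr}\ge0$. They add up to the round-trip time:
\begin{equation}\label{rtt}
T_{rj}+T_{jr}=T_r\qquad(j\in r).
\end{equation}
Put $T_{\max}=\max_rT_r$.

\subsection{Primal and Dual Problems}

Fix $p,q>1$ with $1/p+1/q=1$, and fix $0<\gamma\le1$. (For $\gamma=0$ the gain conditions below cannot hold.) Each utility $U_s$ is increasing, strictly concave and continuously differentiable on $(0,\infty)$, so $U_s'>0$. We keep the following assumption of \cite{Liu}.

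\smallskip
\noindent\textbf{Assumption H:} For every $s$, the function $u^{q-1}U_s'(u^q)$ is strictly decreasing in $u>0$.
\smallskip

The primal problem, in nonnegative variables $(\bx,\by,\bu)$, is
\begin{equation}\label{primal}
\begin{array}{ll}
\text{maximize}&\sum_sU_s(u_s^q)\\[1mm]
\text{subject to}&u_s\le\gamma\sum_{r\in s}x_r^{1/q}+(1-\gamma)y_s^{1/q},\\[1mm]
&y_s=\sum_{r\in s}x_r,\qquad\bA\bx\le\bc.
\end{array}
\end{equation}
With $\lambda_r=\sum_{j\in r}\mu_j$, its Lagrangian is
\[
\sum_s\Big[U_s(u_s^q)-\sum_{r\in s}(\lambda_r-\nu_s)x_r-\nu_sy_s\Big]+\bc^T\Mu .
\]
Let $W(\Mu,\Nu)$ be the supremum of the Lagrangian under the first constraint of \eqref{primal}. The dual problem is
\begin{equation}\label{dual}
\text{minimize }W(\Mu,\Nu)\quad\text{subject to }\Mu\ge0 .
\end{equation}

\section{Delay Stability}\label{delay}

We describe the algorithms, record two facts about their equilibria, and then state the theorem.

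\subsection{The Scheme and Its Equilibria}

The state $(\Mu,\Nu,\bar\by)$ evolves by
\begin{align}
\dot\mu_j(t)&=\frac{\kappa_j\mu_j(t)}p\Big(\sum_{r\ni j}x_r(t-T_{rj})-c_j\Big),\label{mu}\\
\dot\nu_s(t)&=\frac{\kappa_s\nu_s(t)}p\Big(y_s(t)-\sum_{r\in s}x_r(t-T_r)\Big),\label{nu}\\
\dot{\bar y}_s(t)&=\frac{q\rho_s}p\Big(\gamma\sum_{r\in s}x_r(t-T_r)^{1/q}\notag\\
&\qquad\qquad+(1-\gamma)y_s(t)^{1/q}-\bar y_s(t)^{1/q}\Big),\label{ybar}
\end{align}
with positive gains $\kappa_j,\kappa_s,\rho_s$. The rates are
\begin{equation}\label{rates}
x_r(t)=\Big(\frac{\gamma\eta_s(t)}{\ell_r(t)}\Big)^p,\quad
y_s(t)=\Big(\frac{(1-\gamma)\eta_s(t)}{\nu_s(t)}\Big)^p,
\end{equation}
where
\begin{align*}
\eta_s(t)&=\bar y_s(t)^{1/p}\,U_s'(\bar y_s(t)),\\
\ell_r(t)&=\sum_{j\in r}\mu_j(t-T_{jr})-\nu_s(t).
\end{align*}
This is the system (4.1)--(4.6) of \cite{Liu}. We omit the projection at $\mu_j=0$, since the factor $\mu_j(t)$ makes it redundant.

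An \emph{equilibrium} is a constant solution with $\Mu\ge0$, $\bA\bx\le\bc$, $\bar y_s>0$, $\ell_r>0$ and, if $\gamma<1$, $\nu_s>0$. From now on, symbols without a time argument denote equilibrium values. Thus $\ell_r=\lambda_r-\nu_s$.

When $\gamma=1$ we read \eqref{rates} as $y_s(t)\equiv0$, so \eqref{nu} forces $\nu_s=0$ at equilibrium. In that case $y_s$ is a redundant variable of \eqref{primal}, and in statements about that problem it stands for $\sum_{r\in s}x_r$.

A link is a \emph{bottleneck} if $\sum_{r\ni j}x_r=c_j$. It is \emph{almost saturated} if it is a bottleneck and $\mu_j=0$. By \eqref{mu}, every link with $\mu_j>0$ is a bottleneck. The standing rank assumption of \cite[Section~IV-B]{Liu} is the following.

\smallskip
\noindent\textbf{Assumption R:} The rows of $\bA$ indexed by bottlenecks are linearly independent.
\smallskip

The gain conditions involve
\[
a_s=-\frac{U_s''(\bar y_s)}{U_s'(\bar y_s)}-\frac1{p\bar y_s},
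\]
so $U_s''(\bar y_s)$ is assumed to exist. Note that $-a_s$ is the derivative of $\log\eta_s$ with respect to $\bar y_s$. Assumption H says that $\eta_s$ decreases with $\bar y_s$, and hence $a_s\ge0$.

\begin{lemma}\label{equil}
At an equilibrium, $\gamma\lambda_r\le\ell_r$ and
\begin{equation}\label{ident}
\ell_rx_r=\gamma\eta_sx_r^{1/q},\qquad\nu_sy_s=(1-\gamma)\eta_sy_s^{1/q}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Taking $p$th roots in \eqref{rates} gives \eqref{ident}. If $\gamma=1$, then $\ell_r=\lambda_r$. Otherwise \eqref{nu} gives $x_r\le y_s$, which by \eqref{rates} means $\gamma\nu_s\le(1-\gamma)\ell_r$. Add $\gamma\ell_r$ to both sides.\done

\begin{lemma}\label{opt}
Under Assumptions H and R, an equilibrium gives the unique solution $(\bx,\by,\bar\by^{1/q})$ of \eqref{primal} and the unique solution $(\Mu,\Nu)$ of \eqref{dual}.
\end{lemma}

\noindent\textbf{Proof:} Since $U_s$ increases, we may eliminate $\bu$ by making the first constraint tight. At the equilibrium this gives $u_s=\bar y_s^{1/q}$, by \eqref{ybar}. By Assumption H, the resulting objective is concave in $(\bx,\by)$, and strictly so along any segment on which $\bx$ varies. By \eqref{ident}, its partial derivatives at the equilibrium are $\lambda_r-\nu_s$ and $\nu_s$. So $(\bx,\by)$ maximizes the Lagrangian. It is also feasible and satisfies complementary slackness. Hence both points are optimal, there is no duality gap, and the primal solution is unique.

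Any dual solution $(\Mu',\Nu')$ must then satisfy the same stationarity and slackness conditions at $(\bx,\by)$. Thus $\Nu'=\Nu$, $\bA^T\Mu'=\bA^T\Mu$, and $\Mu'$ vanishes off the bottlenecks. Assumption R gives $\Mu'=\Mu$.\done

\subsection{Main Result}

\begin{theorem}[{\cite[Theorem~3]{Liu}}]\label{main}
Consider an equilibrium $(\Mu,\Nu,\bar\by)$ of \eqref{mu}--\eqref{rates} at which no link is almost saturated, and let Assumptions H and R hold. Suppose that every link and source satisfies
\begin{gather}
\kappa_j\sum_{r\ni j}x_rT_r<\frac{\gamma\pi}4,\qquad
\kappa_s\sum_{r\in s}x_rT_r<\frac{\gamma\pi}4,\label{g1}\\
\rho_sa_s\sum_{r\in s}x_r^{1/q}T_r<\frac\pi4.\label{g2}
\end{gather}
Then every solution whose continuous initial history on $[-2T_{\max},0]$ is uniformly close enough to $(\Mu,\Nu,\bar\by)$ exists for all $t\ge0$ and converges exponentially to the equilibrium. In particular, $(\Mu(t),\Nu(t))$ tends to the solution of \eqref{dual}, and $(\bx(t),\by(t),\bar\by(t)^{1/q})$ tends to the solution of \eqref{primal}.
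\end{theorem}

The proof is in the Appendix. The following remarks explain how the wording relates to that of \cite{Liu}.

\smallskip
\noindent\textbf{Remark 1:} The history has length $2T_{\max}$ because $x_r(t-T_r)$ depends on $\mu_j(t-T_r-T_{jr})$. Assumption R is not repeated in the statement in \cite{Liu}, but it cannot be dropped: a dependence among the bottleneck rows would place $\Mu$ on a segment of equilibria.

\smallskip
\noindent\textbf{Remark 2:} The statement in \cite{Liu} asks only that the history of $\Mu$ be near equilibrium, although its proof linearizes in all the variables. That is not enough, however small the gains are.

Take one source, one route and one link, with $c=1$, $U=\log$, $p=2$ and $\gamma=T_{rj}=T_{jr}=\frac12$. The equilibrium is $(\mu,\nu,\bar y)=(1,\frac12,1)$. Let $\mu(t)=1$ on $[-2,0]$. Let $(\nu(t),\bar y(t))$ equal $(\frac12,8)$ until time $-\frac12$ and then move linearly to $(1-\varepsilon,1)$ at time $0$.

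For $0\le t\le\frac12$ we have $x(t-1)=\frac18$ and $\ell(t)=1-\nu(t)$. On this interval \eqref{nu}--\eqref{ybar} is therefore an ordinary differential equation that does not depend on $\varepsilon$. It is smooth near $(1,1)$, and $\dot\nu=\kappa_s/16>0$ at that point. For small $\varepsilon$, then, $\nu(t)$ reaches $1$ before time $\frac12$, and $x(t)$ blows up.

\section{Conclusion}\label{concl}

The local stability theorem of Liu et al.\ reduces to showing that one scalar function omits the half-line $(-\infty,0]$. On the imaginary axis, the round-trip identity \eqref{rtt} turns each route's contribution into a nonnegative weight times a pure delay, and the gain conditions bound the weighted sum of the delays. Because the amplitudes are fixed, the open mapping theorem carries the conclusion to the whole right half-plane. The argument is local and does not address global convergence.

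\section{Appendix}

\subsection{Three Tools}

Let $\HH=\{\omega\in\mathbb C:\operatorname{Re}\omega\ge0\}$. A star denotes complex conjugation.

The first tool is the standard \emph{principle of linearized stability} \cite{Hal,HVL}, on which the proof in \cite{Liu} also rests. Consider $\dot\xi(t)=F(\xi_t)$, where $\xi_t\in C([-\tau,0],\mathbb R^n)$ is the history at time $t$. Let $F$ be continuous near $0$, with $F(\phi)=L\phi+o(\|\phi\|)$ for a bounded linear map $L$. Suppose that $\dot\xi(t)=L\xi_t$ has no solution $e^{\omega t}z$ with $\omega\in\HH$ and $0\ne z\in\mathbb C^n$. Then all solutions of the nonlinear equation with small enough initial history exist for all $t\ge0$ and decay exponentially.

The second is the inequality
\begin{equation}\label{trig}
t+\cos t\ge\frac\pi2\sin t\qquad(t\ge0).
\end{equation}
Equality holds at $t=\pi/2$. For $t\ge\pi/2$ the left side is nondecreasing, hence at least $\pi/2$. On $[0,\pi/2]$ the left side minus the right has derivative $1-\sin t-\frac\pi2\cos t\le1-\sin t-\cos t\le0$. This proves \eqref{trig}.

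The third is the following lemma.

\begin{lemma}\label{open}
Let $h$ be entire, with $|h(\omega)-E\omega|\le C$ on $\HH$ for some constants $E>0$ and $C$. If $h$ has a zero in $\HH$, then $h(i\theta)\in(-\infty,0]$ for some real $\theta$.
\end{lemma}

\noindent\textbf{Proof:} The set $K=\{\omega\in\HH:h(\omega)\in(-\infty,0]\}$ is nonempty and closed. It is bounded, since $E|\omega|\le|E\omega-h(\omega)|\le C$ on $K$. So $h$ attains a minimum on $K$. A minimizer cannot be interior to $\HH$: the nonconstant function $h$ is an open map, and would take smaller real values nearby.\done

\subsection{Proof of Theorem \ref{main}}

By Lemma~\ref{opt} and linearized stability, it suffices to exclude a nonzero solution $e^{\omega_0t}z$ of the linearized system with $\omega_0\in\HH$. Suppose there is one.

\smallskip
\noindent\textbf{Step 1: One scalar equation.}
A price that vanishes at equilibrium is either $\mu_j$ at a link with spare capacity or $\nu_s$ when $\gamma=1$. Its linearized equation has the form $\dot\xi=-k\xi$ with $k>0$, so its component of $z$ is zero. We may therefore write the components of $z$ belonging to $\mu_j,\nu_s,\bar y_s$ as
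\[
\mu_jm_j,\qquad\nu_sn_s,\qquad v_s,
\]
with $m_j=0$ if $\mu_j=0$ and $n_s=0$ if $\nu_s=0$. These complex numbers stay fixed for the rest of the proof. Put $f_s=a_sv_s+n_s$ and, for every $\omega\in\mathbb C$,
\[
d_r(\omega)=a_sv_s+\frac1{\ell_r}\Big(\sum_{j\in r}\mu_jm_je^{-\omega T_{jr}}-\nu_sn_s\Big).
\]
Differentiating \eqref{rates} shows that the perturbations of $x_r$ and $y_s$ have amplitudes $-px_rd_r(\omega_0)$ and $-py_sf_s$. So at $\omega=\omega_0$ the linearizations of \eqref{mu}--\eqref{ybar} read
\begin{gather}
\frac{\omega\mu_jm_j}{\kappa_j}+\mu_j\sum_{r\ni j}x_re^{-\omega T_{rj}}d_r(\omega)=0,\label{l1}\\
\frac{\omega\nu_sn_s}{\kappa_s}+\nu_sy_sf_s-\nu_s\sum_{r\in s}x_re^{-\omega T_r}d_r(\omega)=0,\label{l2}\\
\begin{split}
\Big(\frac{\omega\eta_s}{\rho_s}+\frac{U_s'(\bar y_s)}p\Big)v_s&+\nu_sy_sf_s\\
&+\sum_{r\in s}\ell_rx_re^{-\omega T_r}d_r(\omega)=0.
\end{split}\label{l3}
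\end{gather}
To obtain \eqref{l3} we multiplied by $\eta_s/\rho_s$ and used \eqref{ident}.

Multiply these equations by $m_j^*$, $n_s^*$ and $a_sv_s^*$ respectively, and add them over all links and sources. The coefficient of $\nu_sy_sf_s$ is $f_s^*$. By \eqref{rtt}, the coefficient of $x_re^{-\omega T_r}d_r(\omega)$ is
\[
\sum_{j\in r}\mu_jm_j^*e^{\omega T_{jr}}-\nu_sn_s^*+\ell_ra_sv_s^*=\ell_r\,d_r(-\omega^*)^*.
\]
Hence $h(\omega_0)=0$, where
\begin{align*}
h(\omega)&=E\omega+B+\sum_r\ell_rx_re^{-\omega T_r}d_r(\omega)\,d_r(-\omega^*)^*,\\
E&=\sum_j\frac{\mu_j|m_j|^2}{\kappa_j}+\sum_s\Big(\frac{\nu_s|n_s|^2}{\kappa_s}+\frac{\eta_sa_s|v_s|^2}{\rho_s}\Big),\\
B&=\sum_s\Big(\nu_sy_s|f_s|^2+\frac{U_s'(\bar y_s)}p\,a_s|v_s|^2\Big)\ge0.
\end{align*}

We have $E>0$. Otherwise all $m_j$, $n_s$ and $a_sv_s$ vanish, and so do all $d_r$ and $f_s$. Then \eqref{l3} gives $v_s=0$, so that $z=0$.

Since $T_{jr}\le T_r$, the function $h(\omega)-E\omega$ is a finite linear combination of exponentials $e^{-\omega T}$ with $T\ge0$. It is thus entire and bounded on $\HH$. Lemma~\ref{open} gives a real $\theta$ with
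\begin{equation}\label{axis}
h(i\theta)=i\theta E+B+\sum_rb_re^{-i\theta T_r}\in(-\infty,0],
\end{equation}
where $b_r=\ell_rx_r|d_r(i\theta)|^2\ge0$.

\smallskip
\noindent\textbf{Step 2: The gain conditions.}
Apply Cauchy--Schwarz to $\ell_rd_r(i\theta)$ with the weights $\mu_j$ $(j\in r)$, $\nu_s$ and $\ell_r$. These add up to $2\lambda_r$, which is at most $2\ell_r/\gamma$ by Lemma~\ref{equil}. Therefore
\[
b_r\le\frac{2x_r}\gamma\Big(\sum_{j\in r}\mu_j|m_j|^2+\nu_s|n_s|^2+\ell_ra_s^2|v_s|^2\Big).
\]
Multiply by $T_r$, sum over $r$, and use \eqref{ident} in the last term:
\begin{align}
\sum_rb_rT_r\le{}&\frac2\gamma\sum_j\mu_j|m_j|^2\sum_{r\ni j}x_rT_r\notag\\
&+\frac2\gamma\sum_s\nu_s|n_s|^2\sum_{r\in s}x_rT_r\notag\\
&+2\sum_s\eta_sa_s^2|v_s|^2\sum_{r\in s}x_r^{1/q}T_r<\frac\pi2E.\label{bound}
\end{align}
The last inequality is \eqref{g1}--\eqref{g2} applied term by term. It is strict because $E>0$.

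\smallskip
\noindent\textbf{Step 3: The contradiction.}
Suppose $\theta\ne0$. The imaginary part of \eqref{axis} gives $\sum_rb_r\sin(|\theta|T_r)=|\theta|E$. By \eqref{trig} and \eqref{bound},
\[
h(i\theta)\ge\sum_rb_r\cos(|\theta|T_r)\ge|\theta|\Big(\frac\pi2E-\sum_rb_rT_r\Big)>0,
\]
contrary to \eqref{axis}.

Suppose $\theta=0$. Then \eqref{axis} forces $B=0$ and all $b_r=0$. From $B=0$ we get $a_sv_s=0$ and then $n_s=0$. Now $b_r=0$ says that $\sum_{j\in r}\mu_jm_j=0$ for every route, so all $m_j$ vanish by Assumption R. This contradicts $E>0$ and completes the proof.\done

\end{document}
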